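# Prediction from Witnesses: On the Difficulty of Predicting Horn Consistency and Polytope Intersection

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a system of constraints is hidden, and that each example is a second system, labelled according to whether the two have a common solution. Pitt and Warmuth showed that for Horn clauses and for linear inequalities such problems are prediction-complete for $\mathcal P$. How hard are they if each positive training example comes with a solution? The solutions may be chosen arbitrarily, and none is supplied at the time of prediction. We show that Horn clause consistency, Horn clause implication and augmented CFG emptiness then become *equivalent* to the prediction of DNF formulas from ordinary examples. Convex polytope intersection falls between predicting the intersection and predicting the majority vote of a collection of halfspaces. Thus if DFAs are predictable, all four problems are predictable from solutions. Assuming one-way functions, Horn clause consistency with membership queries in place of solutions is also equivalent to DNF prediction.

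## 1 Introduction

A *constraint system* is a conjunction of Horn clauses or a list of linear inequalities. A hidden system $r$ defines a concept: a second system $w$ is a positive example iff $r$ and $w$ have a common solution. We call such a solution a *witness*. Pitt and Warmuth [17] gave four natural problems that are prediction-complete for $\mathcal P$, so that a prediction algorithm for any one of them would predict every class of concepts that can be evaluated in polynomial time. All four have this form.

Whoever labels such an example positive has usually found a solution. We ask what becomes of the four problems when that solution is included in the training data.

Two obvious approaches fail. The first is to learn to *check* solutions, and then to search for one. But a prediction algorithm is a black box that is accurate only on its training distribution, and it offers no way to search. The second is to learn to *imitate* the witnesses. But the witnesses need not be computable from the examples. Their unconstrained coordinates could, for instance, hold a digital signature.

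Nevertheless, we show that witnesses reduce the difficulty of solving to about the difficulty of checking. Each of the three complete problems that concern Horn clauses and grammars is predictable from witnesses iff DNF formulas are predictable from ordinary examples. Unconditionally, polynomial size instances with $\nu$ variables are predictable from witnesses in time $2^{\tilde O(\nu^{1/3})}$.

The fourth problem, convex polytope intersection, is predictable from witnesses if majority votes of halfspaces are predictable, and only if intersections of halfspaces are. No margin is assumed. This is an analogue, for prediction, of the theorem that separation suffices for optimization [10].

For Horn clause consistency, witnesses can be found by membership queries. Assuming one-way functions, we deduce that with queries this $\mathcal P$-complete problem is again equivalent to DNF. We also classify all families of clauses that are specified by their numbers of positive and negative literals.

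In both main proofs the algorithm builds a solution of its own, and uses the given witnesses only to measure progress. For Horn clauses it grows a set that stays inside the witness. For inequalities it learns, as a function of the example, a change of coordinates in which the witnesses are well spread, together with their mean in those coordinates.

## 2 Background

The predictability of DNF and of convex polytopes was left open in [17]. Both problems are hard under specific average-case or lattice assumptions [5,15]. Neither is known to be as hard as the prediction of circuits, or to be hard assuming only that one-way functions exist. Our results are explicit randomized Turing reductions, a relaxation suggested in [17].

Earlier positive results use more structured help. Rivest and Sloan [18] learn circuits from a teacher who presents the intermediate concepts in turn. Horn formulas can be learned from counterexamples together with hints about derivations [1], queries about assignments [2], or queries about implied clauses [9]. A different query problem, learning the Horn envelope of an arbitrary formula, is at least as hard as learning CNF [4]. If the clauses have bounded length, witnesses can be given directly to Valiant's algorithm [25]. This takes exponential time for long clauses.

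The closest model to ours is that of Joshi et al. [12], who study learning to answer from arbitrary correct demonstrations. They bound the number of examples by the logarithm of the size of the class. The classes considered here are exponentially large, and the issue is computation. We know of no previous classification of the problems of [17] in such a model.

Our general tools are adapted from earlier work. Lemma 6 is the hybrid argument [26], used as in the work of Vadhan [24] and of Kothari and Livni [16] on learning and refutation. Packing many examples into one word is used for DNF by Daniely and Shalev-Shwartz [5]. The guarantee in Lemma 7 is that of reliable learning [13], and its proof is the residual-fitting argument of [11,22]. Training each step of a computation on the outputs of the previous steps follows Ross and Bagnell [19]. The rescaling in Section 5 descends from Forster's transform [8] and the rescaled perceptron [7], and its potential is a regularized form of the objective behind Tyler's estimator [23]. In those works one matrix is computed for a known set of points. Here every example has its own matrix, which must be predicted without seeing the point to be rescaled.

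## 3 Definitions

We use the model of [17]. Algorithms are randomized. They may toss coins of rational bias, which fair coins simulate with exponentially small error.

**Definition 1** *A* prediction problem *$R$ is a set of representations $r$, each denoting a set of words $c(r)$. It is* predictable *iff some algorithm, running in time polynomial in $s$, $m$ and $1/\epsilon$, has the following property. For every $r$ of length at most $s$ and every distribution on words of length at most $m$, given independent words labelled by membership in $c(r)$, it predicts the label of one more independent word with probability of error at most $\epsilon$.*

The following problems have words in $\{0,1\}^*$. Coefficients are integers, written in binary unless stated otherwise.

- $R_{DNF}$ and $R_{DFA}$: the representations are DNF formulas and DFAs.
- $R_{CONVEX}$: $r$ is a list of linear inequalities, and $c(r)$ is the set of boolean points satisfying all of them.
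- $R_{MAJ}$: $r$ is such a list, and $c(r)$ is the set of boolean points satisfying more than half of them.

**Definition 2** *In the problem $R_{HORN}$, both $r$ and $w$ are conjunctions of Horn clauses. In $R_{LP}$, both are systems of non-strict linear inequalities in real variables. In either case $w\in c(r)$ iff $r$ and $w$ have a common solution. A* witness *is any such solution, given in the second case by rational numbers.*

The four complete problems of [17] are special cases.

- **Horn clause consistency.** The word is a set of facts, that is, of positive unit clauses.
- **Horn clause implication.** The word is a clause, whose negation is a set of unit clauses. We exchange the two labels, so a witness is an assignment showing that the clause is not implied.
- **Augmented CFG emptiness.** The word is a set of productions added to a hidden grammar, and it is positive iff the resulting language is empty. Read a production as the clause saying that the nonterminals on its right imply the one on its left, and add the clause saying that the start symbol is false.
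- **Convex polytope intersection.** The representation is a polytope in the unit cube, with unary coefficients, and the word is a subcube.

**Definition 3** *Such a problem is* predictable from witnesses *iff Definition 1 holds with the following change. The distribution is an arbitrary distribution on pairs $(w,u)$ of strings of length at most $m$, where $u$ is a witness if $w\in c(r)$, and is the symbol "$-$" otherwise. The training examples are whole pairs. Of the test pair, only $w$ is shown.*

**Comments:** Variables and nonterminals are numbered in unary. We fix one size parameter $n$, a sufficiently large constant multiple of $s+m+\lceil 1/\epsilon\rceil$. We may then assume that there are $n$ variables, that $r$ and $w$ each have at most $n$ constraints, and that all coefficients and witness coordinates are below $2^n$ in absolute value. It suffices to achieve error $1/n$. "Polynomial" means polynomial in $n$, and an *inverse polynomial* is the reciprocal of a polynomially bounded integer.

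Every subroutine draws fresh examples and meets its guarantee except with probability $n^{O(1)}2^{-n}$. We make polynomially many calls, so we charge $1/(2n)$ to the error once and assume that all of them succeed. Loops are cut off at the bounds proved for them.

## 4 Horn Clause Prediction

**Theorem 4** *The following are equivalent.*

1. *$R_{DNF}$ is predictable.*
2. *$R_{HORN}$ is predictable from witnesses.*
3. *Any one of Horn clause consistency, Horn clause implication and augmented CFG emptiness is predictable from witnesses.*

*When these hold, the algorithm can also produce a witness for a positive test word, within the same error bound.*

The proof rests on two lemmas, which are used again in Section 5. The first turns a prediction algorithm into a way of finding correlations.

**Definition 5** *Let $(X,e)$ be a random pair that we can sample, with $X$ a bit string of fixed length and $e\in[-1,1]$. An* $\eta$-search *for $(X,e)$ is a procedure that either gives up or returns a circuit $h$, with values in $\{-1,0,1\}$, such that $\mathbf E[h(X)e]\ge\eta$.*

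**Lemma 6** *Let $R$ be predictable, $f$ a polynomial time function, and $q$ a polynomial. Suppose we can sample $(X,b_0,b_1)$, where $|X|\le q(n)$ and $b_0,b_1$ are bits. For a given $k\le q(n)$, let $Z_j$ be the image under $f$ of a list of $k$ independent copies of $(X,b_j)$. Then there is a polynomial time $\frac1{8k}$-search for $(X,b_1-b_0)$ that does not give up if some $r'\in R$ of length at most $q(n)$ satisfies*
$$\Pr[Z_0\in c(r')]\le 2^{-n}\quad\text{and}\quad \Pr[Z_1\notin c(r')]\le 2^{-n}.$$

**Proof:** Run the prediction algorithm with $\epsilon=1/8$ on examples $(Z_j,j)$, where $j$ is a fresh fair bit each time. Fixing its examples and coins gives a $0/1$ valued circuit $P$.

Suppose that $r'$ exists. With probability at least $7/8$, the bit $j$ is the correct label under $r'$ for every training word and for the test word. Hence $P(Z_j)=j$ with probability at least $3/4$, that is,
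$$\mathbf E[P(Z_1)]-\mathbf E[P(Z_0)]\ge 1/2 .$$

Choose $i$ uniformly from $\{1,\dots,k\}$. Fill the positions of the list before $i$ with fixed samples of $(X,b_1)$, and those after $i$ with fixed samples of $(X,b_0)$. Let $P_i(X,b)$ be the value of $P\circ f$ when $(X,b)$ is placed in position $i$, and let $h(X)=P_i(X,1)-P_i(X,0)$. Then
$$h(X)(b_1-b_0)=P_i(X,b_1)-P_i(X,b_0).$$
The expectations telescope over $i$. So the correlation $\mathbf E[h(X)(b_1-b_0)]$, averaged over the construction of $h$, is at least $1/(2k)$. It never exceeds $1$, so it is at least $1/(4k)$ with probability at least $1/(4k)$.

Construct $4k(n+1)$ independent candidates $h$, and estimate each correlation to within $1/(16k)$. Return a candidate whose estimate is at least $3/(16k)$, and give up if there is none. A returned candidate has correlation at least $1/(8k)$, whether or not $r'$ exists. □

Note that the correlation obtained depends only on $k$. It does not depend on the length of $X$ or on the running time of the prediction algorithm.

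**Lemma 7** *Suppose we can sample $(X,t)$, where $t$ is a bit. Let $D$ be an unknown $0/1$ valued function of $X$, and let $\delta$ and $\eta\le\delta/8$ be inverse polynomials. Suppose that for each given function $p(X)\in[0,1]$ we have an $\eta$-search for $(X,p-t)$ that does not give up if $\mathbf E[pD]\ge\delta^2/2$. Then with polynomially many searches we can find a $0/1$ valued circuit $H(X)$ such that*
$$\Pr[H=1,\ t=1]\le\delta\quad\text{and}\quad\Pr[H=0,\ D=1]\le\delta .$$

**Proof:** Start with $p=1$. At all times let $H$ be the indicator of $p<\delta/2$. Repeat the following step.

Estimate $\mathbf E[H(t-p)]$ to within $\delta/8$. If the estimate is at least $\delta/4$, put $h=-H$. Otherwise run the search to obtain $h$, and stop if it gives up. Replace $p$ by $p-\eta h$, truncated to $[0,1]$.

Each $h$ satisfies $\mathbf E[h(p-t)]\ge\eta$, and truncation does not increase $|p-t|$. So each step lowers $\mathbf E[(p-t)^2]$ by at least $2\eta^2-\eta^2$, and there are at most $1/\eta^2$ steps.

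On stopping, $\mathbf E[Ht]\le\mathbf E[Hp]+3\delta/8\le\delta$. Also $\frac\delta2\Pr[H=0,D=1]\le\mathbf E[pD]<\delta^2/2$. □

**Proof of Theorem 4:** We first show that (1) implies (2). Write each clause as $B\to j$, with $B\subseteq\{1,\dots,n\}$ and $j\in\{0,\dots,n\}$, where the head $0$ stands for "false". Call $T\subseteq\{0,\dots,n\}$ *closed* for $w$ if $j\in T$ whenever $B\to j$ is a clause of $r$ or $w$ and $B\subseteq T$. The witnesses are exactly the closed sets that omit $0$.

For a positive example let $M$ be its witness, and for a negative example let $M=\{0,\dots,n\}$. In both cases $M$ is closed.

Put $\delta=1/(4n(n+1)(n+2))$. We construct circuits computing sets
$$\emptyset=T_0(w)\subseteq T_1(w)\subseteq\dots\subseteq T_{n+2}(w).$$
Suppose that $T=T_{i-1}(w)$ has been constructed. Let $X$ consist of the characteristic vector of $T$ and bits $a_0,\dots,a_n$, where $a_j=1$ iff $w$ has a clause $B\to j$ with $B\subseteq T$. For each $j$ define
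$$D_j(X)=a_j\vee\bigvee_{(B\to j)\in r}[B\subseteq T],\qquad t_j=[\,T\subseteq M\text{ and }j\notin M\,].$$
The function $D_j$ is an unknown DNF with at most $n+1$ terms. The bit $t_j$ can be computed from a training example. Since $M$ is closed, $t_j$ and $D_j$ are never both $1$.

We now supply the search that Lemma 7 requires for $(X,t_j)$ and $D_j$. Given $p$, let $b_0=t_j$, and let $b_1$ be $1$ with probability $p(X)$. Then $\mathbf E[h(X)(b_1-b_0)]=\mathbf E[h(X)(p-t_j)]$ for every $h$. Take $k=2n/\delta^2$, and consider the DNF
$$\bigvee_{l=1}^k\big(b^{(l)}\wedge D_j(X^{(l)})\big)$$
on lists of $k$ pairs $(X^{(l)},b^{(l)})$. It rejects every list of copies of $(X,b_0)$. If $\mathbf E[pD_j]\ge\delta^2/2$, it rejects a list of copies of $(X,b_1)$ with probability at most $(1-\delta^2/2)^k\le2^{-n}$. So Lemma 6, applied to $R_{DNF}$, gives the search.

Let $H_j$ be the circuit from Lemma 7, and put
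$$T_i(w)=T\cup\{j:H_j(X)=1\}.$$
This depends on $w$ alone. Each stage is evaluated once on a given word, so the total time is polynomial.

Now draw a test pair, with its unseen set $M$. Except with probability $2\delta(n+1)(n+2)=1/(2n)$, the following hold at every stage and for every $j$:

- (a) $H_j=1$ implies $t_j=0$;
- (b) $D_j=1$ implies $H_j=1$.

By (a) and induction, $T_i\subseteq M$ for all $i$. The chain can grow at most $n+1$ times, so there is a first $i$ with $T_i=T_{i-1}$. By (b), this set is closed. If $w$ is negative, it therefore contains $0$. If $w$ is positive, it omits $0$ because $M$ does, and so it is a witness. We predict "$+$" iff it omits $0$.

Clearly (2) implies (3). To show that (3) implies (1), let $D$ be a DNF. As in [14], introduce a variable for each literal, and let $F(x)$ be the set of literals true in the assignment $x$. Let $r$ have the clause $B\to\text{false}$ for each term $B$ of $D$. The facts $F(x)$ are consistent with $r$ iff $D(x)=0$, and then $F(x)$ is itself a witness. Thus ordinary examples of $D$ give examples with witnesses.

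For implication, use the clauses $B\to z$, with $z$ a new variable, and the word $F(x)\to z$. For grammars, let the literals be nonterminals and give the start symbol one production for each term. The word adds a terminal production for each member of $F(x)$. In both cases $F(x)$ is again a witness when $D(x)=0$, and there is no witness when $D(x)=1$. □

The same construction gives an unconditional algorithm.

**Corollary 8** *On instances with $\nu$ variables, with $s$, $m$ and $1/\epsilon$ polynomial in $\nu$, the problem $R_{HORN}$ can be predicted from witnesses in time $2^{\tilde O(\nu^{1/3})}$.*

**Proof:** Diakonikolas, Kane and Ren [6] show that, for any distribution of labelled points of $\{0,1\}^\nu$, one can find in time $2^{\tilde O(\nu^{1/3}\log(1/\gamma))}$ a hypothesis whose error exceeds that of the best conjunction by at most $\gamma$. We use this in place of Lemma 6. Omitting the unused variables, $X$ has $2\nu+2$ bits.

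Put $e=p-t_j$ and $\gamma=\delta^2/(2n+2)$. If $\mathbf E[pD_j]\ge\delta^2/2$, then some term $C$ of $D_j$ has $\mathbf E[Ce]\ge\gamma$. Hence either $2C-1$ or the constant $1$ has correlation at least $\gamma$ with $e$. Label $X$ with a random sign of mean $e$, and learn with excess error $\gamma/4$. The hypothesis has correlation at least $\gamma/2$ with $e$. Repeating and testing gives a $\gamma/4$-search. □

## 5 Polytope Prediction

**Theorem 9** *If $R_{MAJ}$ is predictable, then $R_{LP}$, and hence convex polytope intersection, is predictable from witnesses. Conversely, if convex polytope intersection is predictable from witnesses, then $R_{CONVEX}$ is predictable, where coefficients are written in the same way (unary or binary) in both problems.*

The converse is immediate, because a boolean point is a subcube and is its own witness. For the first statement we need a different search. Call $\sigma(X)$ a *simple sign* if it is the sign of an integer polynomial of degree at most $15$ in the bits of $X$ that has no boolean zero. The lengths of $X$ and of the coefficients are bounded by a polynomial fixed in advance.

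**Lemma 10** *Let $R_{MAJ}$ be predictable and let $\gamma$ be an inverse polynomial. There is a polynomial time $\frac{\gamma^2}{16n}$-search for $(X,e)$ that does not give up if $\mathbf E[\sigma(X)e]\ge\gamma$ for some simple sign $\sigma$.*

**Proof:** Let $b_1$ be $1$ with probability $(1+e)/2$, and let $b_0=1-b_1$. Then $b_1-b_0$ has conditional mean $e$. Take $k=2n/\gamma^2$, and let $f$ list all products of at most $16$ bits of its argument.

If $\sigma$ is the sign of $Q$, each of the $k$ conditions $(2b^{(l)}-1)Q(X^{(l)})\ge1$ is a linear inequality in these products. A copy of $(X,b_1)$ satisfies its condition with probability at least $(1+\gamma)/2$, and a copy of $(X,b_0)$ with probability at most $(1-\gamma)/2$. By Hoeffding's inequality, the majority vote errs on either $Z_j$ with probability at most $\exp(-k\gamma^2/2)\le2^{-n}$. Apply Lemma 6. □

We next put the inequalities into homogeneous form. Write $|\cdot|$ for the Euclidean norm and put $d=n+1$. After padding, let the hidden and visible inequalities together be $a_i\cdot z\le b_i$ for $1\le i\le2n$. Put
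$$K=2d\cdot d!\cdot2^{nd},\qquad \alpha_i=(-Ka_i,\ Kb_i+1),\qquad\alpha_0=(0,\dots,0,1).$$
These are nonzero integer vectors. We claim that
$$\text{if some }y'\text{ has }\alpha_i\cdot y'>0\text{ for all }0\le i\le 2n,\text{ then }w\text{ is positive.}\tag{1}$$
Indeed, scale $y'$ to the form $(z,1)$, so that $a_i\cdot z<b_i+1/K$. If $w$ were negative, Farkas' lemma would give $\lambda\ge0$ with $\sum\lambda_ia_i=0$ and $\sum\lambda_ib_i=-1$. A basic such $\lambda$ has at most $d$ nonzero entries, each at most $d!\,2^{nd}$ by Cramer's rule. Then $0=\sum\lambda_ia_i\cdot z\le-1+\sum\lambda_i/K\le-1/2$, a contradiction.

For a positive example with witness $u$, put
$$y=(u,1),\qquad \rho=\frac1{dK2^n},\qquad Y=yy^{T}+\rho^2I .$$
Since $\alpha_i\cdot y\ge1\ge\rho|\alpha_i|$, we have
$$\alpha_i\cdot y>0\quad\text{and}\quad\alpha_i^TY\alpha_i\le2(\alpha_i\cdot y)^2.\tag{2}$$

The algorithm maintains two functions of $w$: an invertible rational $d\times d$ matrix $A$, and a rational vector $\mu\in[-1,1]^d$. Its proposed solution is $A^{-1}\mu$. Let $G_i$ be the event that this proposal fails constraint $i$, that is, $\alpha_i\cdot A^{-1}\mu\le0$.

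For a positive example define
$$\xi=\frac{Ay}{\|Ay\|_\infty},\qquad U=\frac{AYA^T}{\operatorname{tr}(AYA^T)},$$
and define the $d+d^2$ *residuals*
$$e_j=\frac{\xi_j-\mu_j}2,\qquad e_{jl}=\frac{I_{jl}}d-U_{jl}.$$
For a negative example all residuals are $0$. They lie in $[-1,1]$, since $U$ is positive semidefinite with trace $1$, and they can be computed from a training example.

Let $X$ list three things: an integer matrix $C$ that is a positive multiple of $(A^{-1})^T$, an integer vector that is a positive multiple of $\mu$, and the visible $\alpha_i$. All integers are written in two's complement, so each is a linear function of its bits. Note that $X$ depends on $w$ alone.

The main point is that a constraint which is often violated leaves a detectable trace in some residual.

**Lemma 11** *Let $\kappa=1/(128d^3)$ and $\gamma=\kappa/(4d^3)$. If $\Pr[w\text{ is positive and }G_i]\ge\kappa$ for some $i$, then $\mathbf E[\sigma(X)e]\ge\gamma$ for some residual $e$ and some simple sign $\sigma$.*

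**Proof:** Put $v=C\alpha_i$ and $\beta=v/|v|$. Then $A^T\beta$ is a positive multiple of $\alpha_i$, and $G_i$ is the event $\beta\cdot\mu\le0$. On a positive example, (2) gives $\beta\cdot Ay>0$. Together with $\operatorname{tr}(AYA^T)\ge|Ay|^2$, it also gives
$$\beta^TU\beta\le2\Big(\frac{\beta\cdot Ay}{|Ay|}\Big)^2\le2\,\frac{\beta\cdot Ay}{|Ay|}\le2\,\beta\cdot\xi .$$
Therefore, on every positive example in $G_i$,
$$4\sum_j\beta_je_j+\sum_{j,l}\beta_j\beta_le_{jl}
=2\beta\cdot\xi-2\beta\cdot\mu+\frac1d-\beta^TU\beta\ \ge\ \frac1d .$$

Multiply by the indicator of $G_i$ and take expectations. Negative examples contribute $0$, so the result is at least $\kappa/d$. The terms have total weight $4d+d^2\le2d^2$. Hence for some pair $(\varphi,e)$ of the form $(\beta_j,e_j)$ or $(\beta_j\beta_l,e_{jl})$,
$$\mathbf E[\mathbf 1_{G_i}\,\varphi\,e]\ge\frac\kappa{2d^3}=2\gamma .$$

Let $\theta$ be uniform on $\{\gamma,2\gamma,\dots,1\}$. Let $\sigma_1,\sigma_2,\sigma_3$ be the $\pm1$ indicators of the conditions $\varphi\ge0$, $\varphi^2\ge\theta^2$ and $G_i$. The average over $\theta$ of
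$$\sigma_1\cdot\frac{1+\sigma_2}2\cdot\frac{1+\sigma_3}2$$
is within $\gamma$ of $\mathbf 1_{G_i}\varphi$. So for some $\theta$, one of $\sigma_1$, $\sigma_1\sigma_2$, $\sigma_1\sigma_3$ and $\sigma_1\sigma_2\sigma_3$ has correlation at least $\gamma$ with $e$.

It remains to see that these are simple signs. The coordinates of $v$ have degree at most $2$ in the bits of $X$, and a hidden $\alpha_i$ enters only through the coefficients. After clearing positive denominators, the three conditions take the form $Q\ge0$, for integer polynomials $Q$ of degrees at most $4$, $8$ and $3$ with coefficients of polynomial length. The $\pm1$ indicator of $Q\ge0$ is the sign of $2Q+1$, which is never zero. A product of these indicators is the sign of the product of the polynomials, and this has degree at most $15$. □

**Proof of Theorem 9:** Let $\kappa$ and $\gamma$ be as in Lemma 11, and put $\eta=\gamma^2/(16n)$. Start with $A=I$ and $\mu=0$. In each round, run the search of Lemma 10 on every residual. Stop if all the searches give up. Otherwise take one returned circuit $h$ and make the corresponding update.

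- If $h$ was found for $e_j$, replace $\mu_j$ by $\mu_j+2\eta h(X)$, truncated to $[-1,1]$.
- If $h$ was found for $e_{jl}$, replace $A$ by $(I+\tau E_{jl})A$. Here $\tau=\eta h(X)/2$, and $E_{jl}$ is the matrix whose only nonzero entry is a $1$ in position $(j,l)$.

We bound the number of rounds. As in Lemma 7, an update of $\mu$ lowers $\sum_j\mathbf E[e_j^2]$ by at least $\eta^2$. This sum lies in $[0,d]$, so at most $d/\eta^2$ such updates occur consecutively.

For the updates of $A$, let $\chi$ be the indicator of a positive example, and consider
$$\Phi=\mathbf E\Big[\chi\Big(\ln\operatorname{tr}(AYA^T)-\tfrac2d\ln|\det A|\Big)\Big].$$
Initially $\Phi=O(n)$. By the inequality of arithmetic and geometric means,
$$\operatorname{tr}(AYA^T)\ge\det(AYA^T)^{1/d}\ge\rho^2|\det A|^{2/d}.$$
So at all times $\Phi\ge2\ln\rho\ge-O(n^2)$.

An update of $A$ multiplies the trace by $1+2\tau U_{jl}+\tau^2U_{ll}$, and the determinant by $1+\tau I_{jl}$. We have $\ln(1+x)\le x$, and $\ln(1+\tau)\ge\tau-\tau^2$ for $|\tau|\le1/2$. Hence $\Phi$ changes by at most
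$$\mathbf E[-2\tau e_{jl}+2\tau^2]\le-\eta^2+\eta^2/2 .$$
Updates of $\mu$ do not affect $\Phi$. Thus $A$ is updated $O(n^2/\eta^2)$ times, and there are $O(n^3/\eta^4)$ rounds in all.

The entries of $\mu$ are multiples of $\eta$. The matrices $A$ and $A^{-1}$ are products of polynomially many elementary matrices whose entries have $O(\log n)$ bits. So the length of $X$ is bounded by a polynomial. This polynomial can be fixed in advance, because $\eta$, and hence the number of rounds, does not depend on it. On any word, $A$ and $\mu$ are computed by replaying the updates once each.

When the loop stops, Lemmas 10 and 11 give
$$\Pr[\chi=1\text{ and }G_i]<\kappa\quad\text{for every }i.\tag{3}$$
So positive examples seldom receive a proposal that violates any inequality by more than $1/K$. The algorithm cannot test its proposal against the hidden inequalities, so one more step is needed.

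Keep $A$ and $\mu$ fixed. Apply Lemma 7 with $t=\chi$, with $\delta=1/(4n)$, and with $D$ the indicator of $\bigcup_iG_i$. To obtain the required search, suppose that $\mathbf E[pD]\ge\delta^2/2$. Then some $i$ has
$$\mathbf E[p\,\mathbf 1_{G_i}]\ge\frac1{32n^2(2n+1)}\ge2\kappa .$$
By (3), $\mathbf E[\mathbf 1_{G_i}(p-\chi)]\ge\kappa\ge\gamma$. The function $\mathbf 1_{G_i}$ is the average of the two simple signs $1$ and $\sigma_3$. So the search of Lemma 10 does not give up.

Let $H$ be the resulting circuit, and predict "$-$" iff $H=1$. The probability of an error on a positive example is at most $\delta$. By (1), every negative example has $D=1$, so the probability of an error on a negative example is also at most $\delta$. □

**Corollary 12** *If DFAs are predictable, then all four complete problems of [17] are predictable from witnesses.*

**Proof:** By [17, Theorems 8 and 12], the predictability of DFAs implies that of every problem for which $w\in c(r)$ can be decided in logspace. This includes $R_{DNF}$. It also includes $R_{MAJ}$, since binary integers can be summed and compared in logspace. Apply Theorems 4 and 9. □

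## 6 Variations of Definitions

Suppose that there are no witnesses, but that before seeing the test word the algorithm may ask for the labels of words of its choice. Horn clause implication is then easy [9]. Horn clause consistency has the same representations, but it behaves differently.

**Theorem 13** *If $R_{DNF}$ is predictable, then Horn clause consistency is predictable with membership queries. If Horn clause consistency is predictable with membership queries, then so is $R_{DNF}$. Consequently, if there are one-way functions secure against polynomial size circuits, then Horn clause consistency is predictable with queries iff $R_{DNF}$ is predictable without them.*

**Proof:** Given a consistent set of facts, use one query per variable to extend it to a maximal consistent set $M$. Any model of $r$ containing $M$ is itself a consistent set of facts, so it equals $M$. Thus $M$ is a witness, and Theorem 4 applies.

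For the second statement, let $D$ be a DNF in $\nu$ variables. Take a variable for each literal $x_i$ and $\bar x_i$, and further variables $c_0,\dots,c_\nu$. Let $r$ have the clause $B\to c_0$ for each term $B$, the clause $c_\nu\to\text{false}$, and for each $i$ the clauses
$$x_i\wedge\bar x_i\to\text{false},\qquad c_{i-1}\wedge x_i\to c_i,\qquad c_{i-1}\wedge\bar x_i\to c_i .$$
Say that a set $F$ of facts *assigns* $i$ if it contains $x_i$ or $\bar x_i$. There are three cases.

- If $F$ contains both $x_i$ and $\bar x_i$ for some $i$, it is inconsistent.
- Otherwise, if $F$ contains some $c_j$, take the largest such $j$. Then $F$ is inconsistent iff it assigns every $i>j$.
- In the remaining case, $F$ is inconsistent iff it assigns every $i$ and the resulting assignment satisfies $D$.

So each query about $r$ can be answered with at most one query about $D$. Random examples $x$ are mapped to $F(x)$ as before, with the labels exchanged.

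Angluin and Kharitonov [3] proved that, given such one-way functions, DNF formulas are predictable with membership queries only if they are predictable without them. This gives the last statement. □

By the first paragraph of the proof, the time bound of Corollary 8 also holds for Horn clause consistency with queries.

We may also vary the clauses. A clause has *type* $(i,j)$ if it has $i$ positive and $j$ negative literals. Let $\mathcal T$ be a set of types that is closed under decreasing either coordinate. In the problem $R_{\mathcal T}$, the representation is a conjunction of clauses with types in $\mathcal T$, the word is a partial assignment, and a witness is a satisfying extension. Call $\mathcal T$ *tractable* if all its types have $i\le1$, or all have $j\le1$, or all have $i+j\le2$. Schaefer's dichotomy [20] then acquires exactly one middle case.

**Theorem 14** *If $\mathcal T$ is tractable and finite, then $R_{\mathcal T}$ is predictable from witnesses. If $\mathcal T$ is tractable and infinite, then $R_{\mathcal T}$ is predictable from witnesses iff $R_{DNF}$ is predictable. Otherwise $R_{\mathcal T}$ is not predictable from witnesses unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$.*

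**Proof:** In the first case, follow [25]. Let $r'$ consist of all permitted clauses that are satisfied by every witness among $N$ training examples. Predict according to $r'$, which takes polynomial time. Since $r'$ contains $r$, an error requires some clause to be violated by the unseen test witness and by no training witness. For each of the polynomially many clauses, this has probability at most $1/(N+1)$.

In the second case, after negating all variables if necessary, every type is Horn and every $(0,j)$ is present. Both directions of the proof of Theorem 4 apply.

In the third case, $\mathcal T$ contains $(2,0)$, $(0,2)$ and a type with three literals. The first two let a new variable stand for the negation of an old one, so every 3-CNF can be expressed. Let $r$ express the computation of a circuit that checks an assignment against an encoded formula. Partial assignments that specify only the formula are then instances of satisfiability. Fixing the training data and coins of a prediction algorithm gives, for every distribution on these instances, a polynomial size circuit with error at most $1/4$. By the minimax theorem and a majority vote, some polynomial size circuit is correct on all instances of the given length. (For ordinary examples this conclusion is due to Schapire [21].) □

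## 7 Conclusion

Arbitrary solutions in the training data take the four complete problems of [17] down to problems whose concepts have depth two. For the three Horn problems the resulting problem is exactly DNF prediction. Thus DNF prediction, although it concerns concepts of depth two, is equivalent to learning to solve an unknown system of Horn clauses from solved instances.

For polytopes our answer is not exact, and the main open problem is to close the gap in Theorem 9. Does the predictability of $R_{CONVEX}$ already suffice? A Horn witness excludes certain inferences with certainty, which is why a disjunction was enough in Section 4. A violated inequality only biases a residual, and we needed a majority vote to detect the bias.

Several other questions remain. Can the cryptographic assumption be removed from the last statement of Theorem 13? Does Theorem 4 hold in the mistake-bounded model, where there is no distribution on which to train the successive stages? Finally, intersections of Horn models are models, and averages of feasible points are feasible. Which other closure properties of solution sets allow witnesses to reduce solving to checking?
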